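# Global Maximizers of the Bethe Free Energy Recover the Posterior and the Parameters in Sparse Bayesian Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bethe free energy is the objective behind belief propagation, and the TAP free energy is its dense limit. Neither is concave or a bound on the evidence in general, so a global maximizer could be spurious. Yu and Liu (2025) excluded a spurious maximum value for linear regression with a spherical prior. We study sparse Bayesian models with arbitrary finite alphabets and positive interactions, including stochastic block models with any number of communities. We prove that the global Bethe maximum is the log evidence to leading order. Given side information of any positive strength outside a countable set, *every* near-maximizer converges to the posterior marginals. If the model parameters are unknown, maximizing over them as well recovers both the parameters and the marginals. No convexity, symmetry, correlation decay or Plefka condition is assumed.

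## 1 INTRODUCTION

Variational inference replaces posterior computation by optimization. For sparse graphical models the standard objective is the Bethe free energy, whose stationary points correspond to fixed points of belief propagation (Yedidia et al., 2005). Its value is used as the log evidence, its maximizer as the posterior marginals, and its dependence on the parameters as a likelihood. However, the beliefs over which it is optimized need not be the marginals of any distribution. It is therefore unclear why the largest value should be the correct one.

For dense models, this issue has been studied through the TAP free energy. Fan et al. (2021) analyzed its global optimum for $\mathbb Z_2$ synchronization at large signal strength. For regression, Celentano et al. (2023) found a Bayes-optimal local optimizer. With a spherical prior, Qiu and Sen (2023) identified the global value at high noise. Yu and Liu (2025) removed the noise restriction by dominating the functional with a concave ridge objective, and Liu and Yu (2026) refined their result. A notable conclusion of Yu and Liu is that their well-specified model needs no Plefka constraint. This suggests a question about the Bethe functional itself:

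> *In a well-specified sparse model, must every unconstrained global maximizer of the Bethe free energy be Bayes optimal?*

A positive answer is suggested by the cavity analysis of the stochastic block model. We state that prediction for all beliefs, rather than for fixed points alone.

**Conjecture 1** (after Decelle et al., 2011). *The maximum of the Bethe free energy is the log evidence to leading order. Once symmetries are broken, and away from phase transitions, its maximizers are the posterior marginals. Maximizing over the parameters as well recovers them.*

The closest rigorous results do not control all beliefs on the observed graph. Coja-Oghlan et al. (2018) computed the mutual information, under a convexity hypothesis, by optimizing over *distributions* of messages. Coja-Oghlan and Perkins (2019) decomposed Gibbs measures into Bethe states, which leaves open whether other beliefs have a larger value. Global control is available for attractive binary models (Ruozzi, 2012; Koehler, 2019), but it relies on the sign of the interactions.

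We prove Conjecture 1, with symmetries broken by a Gaussian side channel that may be arbitrarily weak. In place of a concave surrogate, we use a *transfer inequality*. On the exponential scale, it lets us treat a draw from optimized beliefs as if it were the true signal. This shows that no beliefs outscore the evidence. It also shows that no near-maximizer is more confident than the posterior, which is the step that identifies the maximizers.

The proof uses Bowen's $f$-invariant (2010a,b) and entropy inequalities in the spirit of Backhausz and Szegedy (2018). We also use entropy relative to a random past, an idea of Kieffer (1975). Our choice of past imitates spatial coupling (Kudekar et al., 2011; Giurgiu et al., 2016).

Section 2 gives the model and the entropy tools. Section 3 states the result, Section 4 proves it, and Section 5 discusses its limits. Three supporting lemmas are proved in the Supplementary Materials.

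## 2 PRELIMINARIES

Fix finite sets $\Omega$ and $\mathcal Y$, with $|\Omega|=q\ge2$, and an integer $k\ge2$. A parameter $\theta=(\pi,\psi)$ consists of a positive probability vector $\pi$ on $\Omega$ and functions $\psi_y:\Omega^k\to(0,\infty)$, $y\in\mathcal Y$. We identify $\Omega$ with the standard basis of $\mathbb R^q$. For $b,c\in(\mathbb R^q)^n$, write
$$\langle b,c\rangle=\frac1n\sum_i b_i\cdot c_i,\qquad \|b\|^2=\langle b,b\rangle,\qquad \bar b=\frac1n\sum_i b_i .$$

The signal $x^*\in\Omega^n$ has i.i.d. entries with law $\pi$. The data are a multiset $G$ of observations $a=(y_a,\partial a)\in\mathcal Y\times[n]^k$ and side information $w$. Given $x^*$, each $(y,\mathbf i)$ occurs in $G$ an independent $\mathrm{Poisson}(n^{1-k}\psi_y(x^*_{\mathbf i}))$ number of times. Independently,
$$w_i=\lambda x_i^*+z_i,\qquad z_i\overset{\rm iid}{\sim} \mathcal N(0,I_q),\qquad \lambda\ge0 .$$

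The case $k=2$, $|\mathcal Y|=1$ is the Poisson stochastic block model. If $y$ records covariates and a response, we obtain regression with $k$ active covariates per observation and finitely valued data.

Write $\mathbb E=\mathbb E_{\theta,\lambda}$, and let $\mathbb P_0,\mathbb E_0$ refer to $\psi\equiv1$, $\lambda=0$. Put $\Lambda(p)=\sum_y\sum_{x\in\Omega^k}(\psi_y(x)-1)p^{\otimes k}(x)$. The density of the data with respect to $\mathbb P_0$ is $\mathcal Z_n=\sum_xe^{\mathcal L(x)}$, where
$$\mathcal L(x)=\sum_{a\in G}\ln\psi_{y_a}(x_{\partial a})+\sum_i\ln\pi(x_i)+n\Big[\lambda\langle x,w\rangle-\frac{\lambda^2}2-\Lambda(\bar x)\Big].$$
The free energy is $\Phi_n=\frac1n\ln\mathcal Z_n$, with mean $\varphi_n(\lambda)$. The posterior marginals are $m=\mathbb E[x^*\mid G,w]$. Gaussian integration by parts gives
$$\varphi_n'(\lambda)=\lambda\,\mathbb E\|m\|^2. \tag{1}$$
By data processing the right side is nondecreasing, so $\varphi_n$ is convex.

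### 2.1 Bethe Free Energy

For probability vectors $b_1,\dots,b_k$ on $\Omega$, let
$$V_y(b_1,\dots,b_k)=\max_\beta\big\{\mathbb E_\beta\ln\psi_y-\mathrm{KL}(\beta\,\|\,b_1\otimes\cdots\otimes b_k)\big\},$$
where $\beta$ ranges over their couplings. This function is continuous and bounded by $\|\ln\psi_y\|_\infty$. For beliefs $b=(b_i)_{i\le n}$, define
$$B(b)=\frac1n\sum_{a\in G}V_{y_a}(b_{\partial a})-\frac1n\sum_i\mathrm{KL}(b_i\|\pi)+\lambda\langle b,w\rangle-\frac{\lambda^2}2-\Lambda(\bar b).$$
Then $B^*=\max_bB(b)$ is the Bethe maximum over the whole local polytope. The term $\Lambda(\bar b)$ is the usual mean-field contribution of absent observations. We write $B_{\theta'}$ and $B^*_{\theta'}$ when another parameter is used on the same data.

### 2.2 Entropy on Trees

Let $\Gamma$ be the free group on a set $S$ of $r$ generators. View it as a tree with root $o$ and edges $\{g,gs\}$. A *process* is a random family $(\ell_g)_{g\in\Gamma}$ whose law is invariant under left translations. Processes considered together are jointly invariant. The *edge law* of $\ell$ consists of the laws of $(\ell_o,\ell_s)$, $s\in S$. A *branch* is a component of $\Gamma\setminus\{o\}$.

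For a finitely valued process and an invariant $\sigma$-algebra $\mathcal A$, put $\ell^R_g=(\ell_{gh})_{|h|\le R}$ and
$$F(\ell\mid\mathcal A)=H(\ell_o\mid\mathcal A)-\sum_{s\in S}I(\ell_o;\ell_s\mid\mathcal A),\qquad f(\ell\mid\mathcal A)=\inf_RF(\ell^R\mid\mathcal A).$$
Conditioning on a process means conditioning on all its coordinates.

Let $\sigma=(\sigma_s)_{s\in S}$ be independent uniform permutations of $[n]$. They define a right action $v\mapsto vg$. For a labeling $\ell$ of $[n]$, let $P_{\sigma,\ell}$ be the law of $(\ell_{vg})_g$ for uniform $v$. Given weights $\rho_n\ge0$, define
$$W_\rho(P)=\inf_{O\ni P}\limsup_n\frac1n\ln\mathbb E_\sigma\sum_\ell\rho_n(\sigma,\ell)\mathbf 1\{P_{\sigma,\ell}\in O\},$$
where $O$ ranges over weak neighborhoods. This is upper semicontinuous on the compact set of process laws.

**Lemma 1.**

(a) *For unit weights, $W_1(P)=f(P)$, also with $\liminf$ in place of $\limsup$.*

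(b) *$F(\ell^R\mid\mathcal A)$ is nonincreasing in $R$, and $f(\ell,\ell'\mid\mathcal A)=f(\ell\mid\mathcal A)+f(\ell'\mid\mathcal A,\ell)$.*

(c) *Let $\iota=\max_A I(\ell_A;\ell_{\Gamma\setminus A}\mid\ell_o,\mathcal A)$, over branches $A$. Then $f(\ell\mid\mathcal A)\ge F(\ell\mid\mathcal A)-5r\iota$. In particular, $f=F$ if $\ell$ is a tree-indexed Markov chain given $\mathcal A$.*

Part (a) is Theorem 1.3 of Bowen (2010a). Its proof gives the $\liminf$ version, because Theorem 1.4 there holds with a limit. Part (b) and the Markov case of (c) go back to Bowen (2010b). Appendix A proves (b) and (c) in the form stated.

The expected number of families of $\varepsilon n$ disjoint cycles of bounded length in $\sigma$ is at most $C^n/\lfloor\varepsilon n\rfloor!$. In all exponential counts we may therefore assume that $\sigma$ is locally tree-like.

## 3 MAIN RESULT

**Theorem 1.** *Fix $\theta$ and $\lambda\ge0$.*

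(i) *The limit $\varphi(\lambda)=\lim_n\varphi_n(\lambda)$ exists, and both $B^*$ and $\Phi_n$ converge to it in $L^1$.*

(ii) *Suppose $\lambda>0$ and $\varphi$ is differentiable at $\lambda$, which excludes at most countably many values. Then*
$$\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}\ \mathbb E\max\big\{\|b-m\|^2:\ B(b)\ge B^*-\varepsilon\big\}=0 .$$

(iii) *If $\lambda>0$ and $\theta'\ne\theta$, there is $c>0$ such that $B^*_{\theta'}\le\varphi(\lambda)-c$ with probability tending to one.*

*Proof.* The three parts are proved in Sections 4.3, 4.4 and 4.5. ∎

Thus a single optimization performs both learning and inference.

**Corollary 1.** *Let $\lambda$ be as in (ii), and let $\Theta$ be a compact set of parameters containing $\theta$. Suppose estimators $\hat\theta\in\Theta$ and $\hat b$ satisfy*
$$B_{\hat\theta}(\hat b)\ge\max_{\theta'\in\Theta}B^*_{\theta'}-o_P(1).$$
*Then $\hat\theta\to\theta$ and $\|\hat b-m\|\to0$ in probability.*

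*Proof.* Uniformly in $b$, the map $\theta'\mapsto B_{\theta'}(b)$ is Lipschitz on $\Theta$ with constant $O(1+|G|/n)=O_P(1)$. By compactness, the gap in (iii) is uniform outside any neighborhood of $\theta$. Together with (i), this gives $\hat\theta\to\theta$. Hence $B(\hat b)\ge B^*-o_P(1)$, and (ii) applies. ∎

Some symmetry breaking is necessary in (ii). In a symmetric block model with $\lambda=0$, the marginals are uniform however strong the communities are.

## 4 PROOF OF THE MAIN RESULT

### 4.1 A Transfer Inequality

Let $\tilde w_i\in\Omega$ be the position of the largest coordinate of $w_i$. A *count statistic* is a sum
$$T=\sum_{a\in G}g(y_a,\tilde w_{\partial a})+\sum_ig_0(\tilde w_i)$$
with fixed real functions $g,g_0$.

**Lemma 2.** *For $t\ge0$, $\eta\in\mathbb R$ and any count statistic $T$,*
$$\begin{aligned}&\limsup_n\frac1n\ln\mathbb E_0\exp\Big\{T+n\max_b\big[(1+t)B(b)+\eta\|b\|^2\big]\Big\}\\&\qquad\le\liminf_n\frac1n\ln\mathbb E\exp\Big\{T+n\max_c\big[tB(c)+\eta\langle c,x^*\rangle\big]\Big\}.\end{aligned}$$

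One factor $e^{nB(b)}$ on the left acts like the true density of the data. At the same time, the self-overlap $\|b\|^2$ becomes an overlap with the signal. We prove the lemma in Section 4.6, after deriving the theorem from it.

### 4.2 Concentration

**Lemma 3.** *Let $A$ be a count statistic, or $A=n\max_c[B(c)+\eta\langle c,x^*\rangle]$ with $|\eta|\le1$. Then $\ln\mathbb Ee^{t(A-\mathbb EA)}\le Ct^2n$ for $|t|\le1$.*

*Proof.* Given $(x^*,z)$, the process $G$ is Poisson with total intensity $I=O(n)$. One added point changes $A$ by at most a constant $K$. The conditional centered log-moment generating function is therefore at most $I(e^{|t|K}-1-|t|K)$ (Wu, 2000).

Changing one $x_i^*$ changes the intensity measure by $O(1)$ in total mass, so it changes $\mathbb E[A\mid x^*,z]$ by $O(1)$. As a function of $z$, this mean has bounded differences in the first case and is $\lambda\sqrt n$-Lipschitz in the second. The bounded-differences and Gaussian concentration inequalities finish the proof. ∎

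### 4.3 Global Maximum

**Lemma 4.** *Let the data be generated with any $(\theta',\lambda')$, and let $\Phi_n'$ be the corresponding free energy. Let $B^*$ still be computed with $(\theta,\lambda)$. Then $\mathbb E_{\theta',\lambda'}(B^*-\Phi'_n)_+\to0$.*

*Proof.* Lemma 2 with $t=\eta=0$ and $T=0$ gives
$$\mathbb E_{\theta',\lambda'}e^{n(B^*-\Phi'_n)}=\mathbb E_0e^{nB^*}\le e^{o(n)}.$$
Now use $\mathbb EY_+\le\frac1n\ln(1+\mathbb Ee^{nY})$. ∎

The reverse bound combines pinning (Montanari, 2008) with many replicas, in the spirit of Subag (2018).

**Lemma 5.** $\mathbb EB^*\ge\varphi_n(\lambda)-o(1)$.

*Proof.* Let $N=\lfloor\sqrt n\rfloor$. Reveal $x^*$ at $J$ independent uniform indices, with $J$ uniform on $\{0,\dots,N-1\}$. Fix $R$, and draw $x^1,\dots,x^R$ independently from the posterior given the data and these pins.

Put $X_i=(x_i^1,\dots,x_i^R)$, and let $b_i$ be the empirical law of its entries. For $\mathbf i\in[n]^k$, let $D(X_{\mathbf i})$ be the divergence of the empirical law of $(x^j_{\mathbf i})_{j\le R}$ from the product of its marginals.

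These empirical laws are admissible couplings in $V_y$. Each $(x^j,G,w)$ has the law of $(x^*,G,w)$, so $\bar x^j$ and $\bar b$ tend to $\pi$. Since $n\varphi_n=\mathbb E\mathcal L(x^*)+H(x^*\mid G,w)$, we obtain
$$n\mathbb EB(b)-n\varphi_n\ge\mathbb E\Big[\sum_iH(b_i)-\sum_aD(X_{\partial a})\Big]-H(x^*\mid G,w)-o(n).\tag{2}$$
The pins carry $o(n)$ information. Counting types therefore gives
$$R\,H(x^*\mid G,w)\le H(X\mid G)+o(n)\le R\,\mathbb E\sum_iH(b_i)+nq\ln(R+1)-I(X;G)+o(n).\tag{3}$$

It remains to bound $I(X;G)$ from below. Let $H_j$ be the entropy of a uniformly chosen coordinate given its index, the data and $j$ pins. For uniform $\mathbf i$, the expected divergence of the pinned posterior of $x_{\mathbf i}$ from the product of its marginals is
$$\mathbb E\sum_{l<k}(H_J-H_{J+l})\le k^2(\ln q)/N .$$

Set $\gamma=RD-q^k\ln(R+1)$. Under a product law, each empirical law has probability at most $e^{-RD}$. Hence $\mathbb Ee^{\gamma(X_{\mathbf i})}\le1+o(1)$. The variational formula for divergence, with the Laplace functional of the Poisson process, yields
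$$\mathbb E\,\mathrm{KL}(\mathbb P_{G\mid X}\|\mathbb P_0)\ge\mathbb E\sum_a\gamma(X_{\partial a})-n|\mathcal Y|\big(\mathbb Ee^{\gamma(X_{\mathbf i})}-1\big).$$
Since $\mathrm{KL}(\mathbb P_G\|\mathbb P_0)=O(n)$, it follows that
$$I(X;G)\ge R\,\mathbb E\sum_aD(X_{\partial a})-Cn\ln(R+1)-o(n).$$
Insert this in (3) and (2). Let $n\to\infty$ and then $R\to\infty$. ∎

*Proof of Theorem 1(i).* Lemmas 4 and 5 give $\mathbb E|B^*-\Phi_n|\to0$. Define
$$A_n(\eta)=\mathbb E\max_c\big[B(c)+\eta\langle c,x^*\rangle\big].$$
Let $\hat b$ be a function of the data with $B(\hat b)\ge B^*-\varepsilon$. Take $t\in(0,1]$ and $\eta\in[0,1]$. A change of measure and Jensen's inequality give
$$\frac1n\ln\mathbb E_0e^{n[(1+t)B(\hat b)+t\eta\|\hat b\|^2]}\ge\mathbb E\big[(1+t)B(\hat b)+t\eta\|\hat b\|^2-\Phi_n\big].$$
Apply Lemma 2 with $t\eta$ in place of $\eta$, then Lemma 3, and divide by $t$:
$$\limsup_n\big[\varphi_n(\lambda)+\eta\,\mathbb E\|\hat b\|^2\big]\le\liminf_nA_n(\eta)+Ct+2\varepsilon/t.\tag{4}$$
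With $\eta=\varepsilon=0$ and $t\downarrow0$, this gives $\limsup\varphi_n\le\liminf\varphi_n$. Lemma 3 supplies concentration of $B^*$. ∎

### 4.4 Global Maximizers

*Proof of Theorem 1(ii).* The limit $\varphi$ is convex, so it has at most countably many points of non-differentiability. Put $q_*=\varphi'(\lambda)/\lambda$. By (1) and convexity, $\mathbb E\|m\|^2\to q_*$.

Adding $\eta\langle c,x^*\rangle$ to $B(c)$ is the same as replacing $w$ by $(\lambda+\eta/\lambda)x^*+z$, while keeping $\lambda$ in the definition of $B$. For $|\eta|<\lambda^2$, Lemma 4 therefore gives
$$\limsup_nA_n(\eta)\le\varphi(\lambda+\eta/\lambda).\tag{5}$$

Let $\hat b$ be a measurable choice attaining the maximum in (ii), and let $\eta>0$ be small. Inequalities (4) and (5), with $t=\sqrt\varepsilon$, give
$$\limsup_n\mathbb E\|\hat b\|^2\le\frac{\varphi(\lambda+\eta/\lambda)-\varphi(\lambda)+C\sqrt\varepsilon}{\eta}.$$
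Since $\hat b$ depends only on the data, $\mathbb E\langle\hat b,x^*\rangle=\mathbb E\langle\hat b,m\rangle$. Taking $c=\hat b$ in $A_n(-\eta)$ and using (5) gives
$$\liminf_n\mathbb E\langle\hat b,m\rangle\ge\frac{\varphi(\lambda)-\varphi(\lambda-\eta/\lambda)-\varepsilon}{\eta}.$$
Both right sides tend to $q_*$ as $\varepsilon\downarrow0$ and then $\eta\downarrow0$. The limit of $\mathbb E\|\hat b-m\|^2$ in (ii) is thus at most $q_*-2q_*+q_*=0$. ∎

### 4.5 Incorrect Parameters

*Proof of Theorem 1(iii).* Let $M$ be the transition matrix from $x_i^*$ to $\tilde w_i$. It has a constant off-diagonal entry and a larger constant diagonal entry, so it is invertible. The limiting means of normalized count statistics determine $\pi M$ and $(\psi_y\pi^{\otimes k})M^{\otimes k}$, and hence determine $\theta$. We can therefore choose $T$ with
$$\mathbb E_{\theta,\lambda}T-\mathbb E_{\theta',\lambda}T\ge n$$
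for all large $n$.

For $0<\delta\le1$, Lemmas 2 and 3 applied to $\theta'$ give
$$\mathbb E\,e^{n(B^*_{\theta'}-\Phi_n)+\delta T}=\mathbb E_0e^{nB^*_{\theta'}+\delta T}\le\exp\{\delta\,\mathbb E_{\theta',\lambda}T+C\delta^2n+o(n)\}.$$
By Markov's inequality and concentration of $T$,
$$B^*_{\theta'}\le\Phi_n-\delta+C\delta^2+o_P(1).$$
Take $\delta$ small. ∎

### 4.6 Proof of the Transfer Inequality

We first work with random permutations. Fix finite sets $\mathsf X,\mathsf C,\mathsf U$ and a surjection $\mathsf X\to\mathsf U$. The image of a symbol is its observed part.

Given $\sigma$ and $u\in\mathsf U^n$, a *pseudo-labeling* $\mu$ consists of laws $\mu_v$ on the fibers of $u_v$ and couplings $\mu_{v,s}$ of $\mu_v$ and $\mu_{vs}$. Its Bethe entropy is
$$F(\mu)=\frac1n\sum_v\Big[H(\mu_v)-\sum_sI(\mu_{v,s})\Big],$$
where $I$ denotes the mutual information of a coupling. For $c\in\mathsf C^n$, define the averaged edge law
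$$\nu(c,\mu)=\Big(\frac1n\sum_v\delta_{(c_v,c_{vs})}\otimes\mu_{v,s}\Big)_{s\in S}.$$
We identify a labeling $x\in\mathsf X^n$ with its point masses.

**Lemma 6.** *For every continuous function $\Psi$ of edge laws,*
$$\limsup_n\frac1n\ln\mathbb E_\sigma\sum_u\max_{c,\mu}e^{n[F(\mu)+\Psi(\nu(c,\mu))]}\le\liminf_n\frac1n\ln\mathbb E_\sigma\sum_x\max_ce^{n\Psi(\nu(c,x))}.\tag{6}$$

The proof needs two facts, proved in Appendices B and C. A *swap* exchanges two values of one permutation $\sigma_s$.

**Lemma 7.** *Suppose $0\le\rho_n\le e^{Cn}$. Suppose every swap preserving the edge law of $P_{\sigma,\ell}$ changes $\rho_n$ by a factor of at most $e^K$, where $K>0$. If $W_\rho(P)>-\infty$ and $Q$ is the Markov law with the same edge law as $P$, then*
$$W_\rho(Q)\ge W_\rho(P)-4K\sqrt{r\,(F(P)-f(P))}.$$

**Lemma 8.** *Let $\ell$ be a finitely valued Markov process with law $Q$, and let $u_g=u(\ell_g)$. There is a number $h$ with the following properties.*

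(a) *$f(\ell\mid\mathcal A)\le h$ whenever $\mathcal A$ is generated by processes jointly invariant with $\ell$ and determines $u$.*

(b) *$\displaystyle\inf_{O\ni Q}\limsup_n\frac1n\ln\mathbb E_\sigma\#\{u(\ell):P_{\sigma,\ell}\in O\}\le F(\ell)-h$.*

Part (b) improves the first moment bound by $h$. Part (a) will show that the same $h$ bounds the overcounting on the other side of (6).

*Proof of Lemma 6.* Denote the two sides of (6) by $\mathrm{LHS}$ and $\mathrm{RHS}$, and fix $\varepsilon>0$.

**Step 1: record the beliefs as labels.** Let $\ell_v$, in a finite alphabet $\mathsf L$, record $u_v$, $c_v$, and approximations of $\mu_v$ and each $\mu_{v,s}$ from fine finite nets. Let $p_\alpha$ be the vertex law recorded in $\alpha\in\mathsf L$, chosen on the correct fiber. For every pair $\alpha,\alpha'$ and every $s$, fix a coupling of $p_\alpha,p_{\alpha'}$ closest to the $s$-edge law recorded in $\alpha$.

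For a process $\ell$ with law $P$, let $x$ be, given $\ell$, the Markov chain with these vertex laws and couplings. Put
$$J(P)=F(x\mid\ell)+\Psi(\text{edge law of }(c,x)).$$
This is a continuous function of the edge law of $P$. A small change of marginals can be accommodated by a small change of coupling. So for fine enough nets,
$$F(\mu)+\Psi(\nu(c,\mu))\le J(P_{\sigma,\ell})+\varepsilon .$$
Choose a Lipschitz function $\tilde J$ of edge laws within $\varepsilon$ of $J$.

**Step 2: soften the maximum.** Take $\beta\ge\max(1,\varepsilon^{-1}\ln|\mathsf L|)$ and define
$$Y(\sigma,u)=\sum_{\ell:\,u(\ell)=u}e^{\beta n\tilde J(P_{\sigma,\ell})},\qquad\rho_n(\sigma,\ell)=e^{\beta n\tilde J(P_{\sigma,\ell})}\,Y(\sigma,u(\ell))^{1/\beta-1}.$$
Then $\ln\rho_n=O(n)$, and a swap changes it by at most a constant $K$. The weights of the labelings over $u$ sum to $Y^{1/\beta}\ge\max_\ell e^{n\tilde J}$. By compactness, some $P$ satisfies
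$$W_\rho(P)\ge\mathrm{LHS}-2\varepsilon .$$
In particular, $f(P)>-\infty$.

**Step 3: pass to a Markov law.** Give the block labeling $\ell^R$ the weight of $\ell$. Give weight zero to all other labelings by the block alphabet. A labeling is a block labeling exactly when neighboring blocks agree on their overlaps, which is a property of its edge law. Lemma 7 therefore applies with the same $K$ for every $R$.

Moreover, $F(\ell^R)-f(\ell^R)=F(\ell^R)-f(\ell)\to0$. For large $R$ we obtain a Markov law $Q$ on blocks with
$$W_\rho(Q)\ge\mathrm{LHS}-3\varepsilon .$$
From now on $\ell$ has law $Q$, and $u,c,x,J$ are defined through its central labels. Let $h$ be given by Lemma 8.

**Step 4: bound the left side.** Let $O$ be a small neighborhood of $Q$, and fix $(\sigma,u)$. Since $1/\beta-1\le0$, the labelings over $u$ with $P_{\sigma,\ell}\in O$ have total weight at most
$$\Big(\sum e^{\beta n\tilde J}\Big)^{1/\beta}\le e^{n(J(Q)+3\varepsilon)} .$$
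Here the sum runs over those of positive weight, of which there are at most $|\mathsf L|^n$. Lemma 8(b) and Lemma 1 now give
$$\mathrm{LHS}\le F(\ell)-h+J(Q)+6\varepsilon=f(\ell,x)-h+\Psi_0+6\varepsilon,\tag{7}$$
where $\Psi_0$ is the value of $\Psi$ at the edge law of $(c,x)$.

**Step 5: bound the right side.** Let $O'$ be a neighborhood of the law of $(\ell,x)$. Let $N(\sigma,x)$ count the labelings $\ell$ with $P_{\sigma,(\ell,x)}\in O'$. By Lemma 1(a),
$$\mathbb E_\sigma\sum_xN\ge e^{nf(\ell,x)-o(n)}.$$

Fix an integer $p\ge2$. Consider any process $(x,\ell^{(1)},\dots,\ell^{(p)})$ in which each $(\ell^{(j)},x)$ has the law of $(\ell,x)$. By the chain rule and Lemma 8(a), its $f$-invariant is at most $\ln|\mathsf X|+ph$. These laws form a compact set. Covering it by finitely many neighborhoods from Lemma 1(a), we find for small $O'$ and large $n$ that
$$\mathbb E_\sigma\sum_xN^p\le e^{n(\ln|\mathsf X|+ph+1)} .$$

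Shrink $O'$ so that $N>0$ implies $\max_c\Psi(\nu(c,x))\ge\Psi_0-\varepsilon$. Hölder's inequality bounds $\mathbb E_\sigma\sum_x\mathbf 1\{N>0\}$ from below and yields
$$\mathrm{RHS}\ge\frac{p\,(f(\ell,x)-h)-\ln|\mathsf X|-1}{p-1}+\Psi_0-\varepsilon .$$
Let $p\to\infty$, compare with (7), and let $\varepsilon\downarrow0$. ∎

*Proof of Lemma 2.* Define
$$\begin{aligned}A_1&=T+n\max_{b,c}\big[B(b)+tB(c)+\eta\langle c,b\rangle\big],\\ A_2&=T+\ln\sum_x\max_ce^{\mathcal L(x)+ntB(c)+n\eta\langle c,x\rangle}.\end{aligned}$$
The first expectation in Lemma 2 is at most $\mathbb E_0e^{A_1}$, and the second equals $\mathbb E_0e^{A_2}$.

**Approximation.** For $p>2$, Hölder's inequality gives
$$\ln\mathbb Ee^{A'}\le\Big(1-\frac2p\Big)\ln\mathbb Ee^{A}+\frac1p\ln\mathbb Ee^{2A}+\frac1p\ln\mathbb Ee^{p|A-A'|}.$$
Both $|A_1|$ and $|A_2|$ are $O(n+|G|+\sum_i|w_i|)$. We may therefore replace either by approximations $A'$ for which $\limsup_n\frac1n\ln\mathbb Ee^{p|A-A'|}$ tends to zero for each fixed $p$. In particular, we may restrict each $c_i$ to a finite net. We may also round $w_i$ to finitely many values, retaining $\tilde w_i$.

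Next we approximate $G$. Take $D$ large and $S=\{s_{jl}:j\le D,\ l\le k\}$. Independently, let each slot $(v,j)\in[n]\times[D]$ hold each $y\in\mathcal Y$ with probability $1/D$, and be empty otherwise. A nonempty slot is an observation with tuple $(vs_{j1},\dots,vs_{jk})$.

Under $\mathbb P_0$, one can generate $G$ by instead giving each slot a $\mathrm{Poisson}(|\mathcal Y|/D)$ number of uniform observations. The counts can be coupled with exponential moment $1+O_p(D^{-2})$ for the discrepancy per slot.

Suppose layer $j$ has $M_j$ nonempty slots. Couple sampling with and without replacement. Each tuple then differs with conditional probability at most $kM_j/n$, so the number $\Delta_j$ of mismatches satisfies
$$\mathbb E[e^{p\Delta_j}\mid M_j]\le\exp\min\{pM_j,\ ke^pM_j^2/n\}.$$
For fixed $\varepsilon$ and large $D$, the event $M_j>\varepsilon n$ contributes at most $1$ to the expectation, by a Chernoff bound. Its complement contributes at most $\exp\{n|\mathcal Y|(e^{ke^p\varepsilon}-1)/D\}$. Multiply over the layers and take $\varepsilon$ small. Since one observation changes $A_1$ and $A_2$ by $O(1)$, we may replace $G$ by the layered model.

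**Encoding.** Let $u_v$ consist of the rounded $w_v$ and the contents of the slots at $v$. A symbol of $\mathsf X$ consists of $u_v$, a spin $x_v$, and proposed copies of $x_{\partial a}$ for each observation $a$ held at $v$. A symbol of $\mathsf C$ consists of $c_v$ and proposed copies of $(c_{\partial a},\tilde w_{\partial a})$ for these observations. Define
$$n\Psi=\sum_v\ln\mathbb P(u_v)+T+\mathcal L(x)+ntB(c)+n\eta\langle c,x\rangle-K\cdot\#\{\text{incorrect copies}\},$$
with every observation term evaluated on the copies. This is a continuous function of the edge law.

Given beliefs $b$, let $\mu_v$ be the product of $b_v$ and the optimal couplings in $V_{y_a}(b_{\partial a})$, for $a$ held at $v$. On an edge belonging to an observation, let the copy equal the spin it represents. Let the two symbols be independent given that value. On other edges use product couplings.

With correct copies of $(c,\tilde w)$, the quantity $n[F(\mu)+\Psi]$ is $\sum_v\ln\mathbb P(u_v)$ plus the expression maximized in $A_1$. So the first expectation in (6) is at least $\mathbb Ee^{A_1}$.

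Let $C$ bound the oscillation of the terms of one observation. For $K\ge C$, summing over copies shows that the second expectation in (6) is at most
$$(1+q^ke^{C-K})^{nD}\,\mathbb Ee^{A_2}.$$
Apply Lemma 6, let $K\to\infty$, and remove the approximations. ∎

This completes the proof of Theorem 1.

## 5 CONCLUSION

For the sparse models considered here, unconstrained Bethe maximization gives the log evidence to leading order. With side information, it also gives the parameters and, away from first-order transitions, the posterior marginals. The absence of a Plefka constraint observed by Yu and Liu thus holds well beyond models with a concave surrogate.

The result has several limits. It assumes finite alphabets and positive interactions, and it gives no convergence rate. Parts (ii) and (iii) require $\lambda>0$; we do not prove versions up to symmetry at $\lambda=0$. Finally, the theorem identifies the global maximizers without giving an efficient way to find them. That task is conjectured to be hard in part of the parameter space (Decelle et al., 2011).

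# Supplementary Materials

## A PROOF OF LEMMA 1(b) AND (c)

All entropies are conditional on $\mathcal A$. Write $S^\pm=S\cup S^{-1}$.

**Part (b).** Let $c$ be a function of one label, and let $s\in S^\pm$. Replace $\ell_g$ by $(\ell_g,c(\ell_{gs}))$. The vertex entropy increases by $\Delta=H(c(\ell_s)\mid\ell_o)$. The edge entropy in direction $s$ increases by at most $\Delta$, and each of the other $r-1$ by at most $2\Delta$. Since
$$F(\ell)=\sum_{s\in S}H(\ell_o,\ell_s)-(2r-1)H(\ell_o),$$
the value of $F$ does not increase.

Repeating this operation shows that $F(\ell^R,\ell'^{R'})$ is nonincreasing in both radii. As $R\to\infty$, martingale convergence gives the limit $f(\ell)+F(\ell'^{R'}\mid\ell)$. Now let $R'\to\infty$.

**Part (c).** Let $D$ be the ball of radius $R\ge1$. For $s\in S^\pm$, let $L_s$ denote the labels on its intersection with the branch through $s$. The chain rule and the definition of $\iota$ give
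$$H(\ell_D)\ge H(\ell_o)+\sum_{s\in S^\pm}\big[H(L_s\mid\ell_o)-\iota\big]\ge H(\ell_o)+\sum_{s\in S^\pm}\big[H(L_s)-I(\ell_o;\ell_s)-2\iota\big].$$
The labels on $D\cap sD$ consist of $L_s$ and a translate of $L_{s^{-1}}$. Hence
$$I(\ell_D;\ell_{sD})\le H(\ell_{D\cap sD})+\iota\le H(L_s)+H(L_{s^{-1}})-I(\ell_o;\ell_s)+\iota .$$
Summing over $s\in S$ and subtracting gives $F(\ell^R)\ge F(\ell)-5r\iota$. ∎

## B PROOF OF LEMMA 7

Put $K'=4K\sqrt r$. Among process laws with the edge law of $P$, let $P'$ maximize the upper semicontinuous function
$$W_\rho-K'\sqrt{F-f}.$$
The maximum is finite because $W_\rho\le C+f$ and $W_\rho(P)>-\infty$. It suffices to prove that $P'$ is Markov. Write $\delta=F(P')-f(P')$.

Fix $s\in S^\pm$ and a label $\alpha$. Let $A_1\ne A_2$ be patterns on a finite subset of the branch through $s$. Let $C_1\ne C_2$ be patterns on a finite subset of its complement, both with $\ell_o=\alpha$. Put $p_{ij}=P'(A_i\cap C_j)$, and suppose that
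$$p_{11}p_{22}>e^\gamma p_{12}p_{21}\qquad\text{for some }\gamma>0.\tag{8}$$

**Rewiring.** Take a locally tree-like $(\sigma,\ell)$ with empirical law close to $P'$. An edge $(v,vs)$ has type $ij$ if the labels around $v$ show $A_i$ and $C_j$. For small $\kappa>0$, choose uniformly $\lfloor\kappa n\rfloor$ edges of type $11$, as many of type $22$, and a bijection between them. Exchange the endpoints $vs,v's$ in each pair. Since $\ell_v=\ell_{v'}=\alpha$, each swap preserves the edge law.

As $P_{\sigma,\ell}\to P'$, the new empirical law converges in probability to a law $P_\kappa$ that does not depend on the sequence $(\sigma,\ell)$. To see this, explore a fixed ball around a uniform vertex. Edges of type $ii$ are asymptotically selected independently with probability $\kappa/p_{ii}$. Each partner is far from the explored region, and its original neighborhood has law $P'$ conditioned on the other type. This determines the limit. Two uniform roots give asymptotically independent explorations, which gives convergence in probability.

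**Counting.** Up to factors $e^{o(n)}$, the number of moves from a given $(\sigma,\ell)$ is
$$\lfloor\kappa n\rfloor!\,\exp\Big\{n\Big[\kappa\ln\frac{e^2p_{11}p_{22}}{\kappa^2}+O(\kappa^2)\Big]\Big\}.$$
A swapped pair acquires types $21$ and $12$, unless another changed edge or a short cycle is nearby. For at least half of the moves, the result is close to $P_\kappa$ and there are only $O(\kappa^2)n$ exceptional pairs.

The result has $(p_{ij}+O(\kappa))n$ edges of type $ij$. A move is determined by its result, its two sets of starting vertices and its bijection. So the number of these moves leading to a given result is at most
$$\lfloor\kappa n\rfloor!\,\exp\Big\{n\Big[\kappa\ln\frac{e^2(p_{12}+C\kappa)(p_{21}+C\kappa)}{\kappa^2}+O\Big(\kappa^2\ln\frac1\kappa\Big)\Big]\Big\}.$$
By (8), the ratio of the two counts exceeds $e^{n\kappa\gamma}$ for small $\kappa$. Double counting, first with unit weights and then with $\rho_n$, gives
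$$f(P_\kappa)\ge f(P')+\kappa\gamma,\qquad W_\rho(P_\kappa)\ge W_\rho(P')-\kappa K .$$

**Using maximality.** These inequalities imply $\delta\ge\kappa\gamma$ and $K'(\sqrt\delta-\sqrt{\delta-\kappa\gamma})\le\kappa K$. Thus (8) forces
$$\gamma\le\gamma_0:=2K\sqrt\delta/K' .$$
Consequently $p_{11}p_{22}\le e^{\gamma_0}p_{12}p_{21}$ for all choices of patterns, including equal ones. The reverse inequality follows by exchanging $C_1$ and $C_2$.

Sum both inequalities over $A_2$ and $C_2$. Given $\ell_o=\alpha$, the joint law of the two patterns has density in $[e^{-\gamma_0},e^{\gamma_0}]$ with respect to the product of its marginals. Hoeffding's lemma, applied to the logarithm of this density, bounds their mutual information by $\gamma_0^2/2$.

The finite subsets were arbitrary, so $\iota\le\gamma_0^2/2$. By Lemma 1(c),
$$\delta\le\tfrac52r\gamma_0^2=\tfrac58\delta .$$
Hence $\delta=\gamma_0=\iota=0$, and $P'$ is Markov. ∎

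## C PROOF OF LEMMA 8

Let $\zeta_{g,s}$, for $g\in\Gamma$ and $s\in S$, be i.i.d. uniform on $[-1,1]$ and independent of everything else. Define heights by
$$\tau(o)=0,\qquad\tau(gs)=\tau(g)+\zeta_{g,s}.$$
For $A\subseteq\Gamma$, write $A[t]=(\ell_g:g\in A,\ \tau(g)<t)$. Set
$$h=H(\ell_o\mid u,\zeta,\Gamma[0]).$$

**Part (a).** Let $U$ be independent and uniform on $[0,L)$. The phases $U+\tau(g)\bmod L$, together with $\zeta$, form a process independent of $(\ell,\mathcal A)$. Adjoining them to $\mathcal A$ gives $\mathcal A'$ with $f(\ell\mid\mathcal A')=f(\ell\mid\mathcal A)$.

Divide $[0,L)$ into $N$ equal intervals. Let $\ell^{[j]}_g$ equal $\ell_g$ if the phase of $g$ is in the $j$th interval, and be blank otherwise. By Lemma 1(b),
$$\begin{aligned}f(\ell\mid\mathcal A')&\le\sum_jH\big(\ell^{[j]}_o\mid\mathcal A',\ell^{[1]},\dots,\ell^{[j-1]}\big)\\&\le H\big(\ell_o\mid u,\zeta,U,(\ell_g:-U\le\tau(g)\le-L/N)\big).\end{aligned}$$
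As $L\to\infty$ and $L/N\to0$, the last expression tends to $h$.

**Part (b).** Let $\Pi$ be the intersection, over all $t$, of the $\sigma$-algebras generated by $(u,\zeta,\Gamma[t])$. Moving the root shifts all heights by a bounded constant, so $\Pi$ is invariant.

Conditioning a Markov chain on finitely many single-site observations preserves the Markov property. The identities expressing this property on finite subtrees pass to martingale and reverse martingale limits. Hence $\ell$ is Markov given $\Pi$, and $f(\ell\mid\Pi)=F(\ell\mid\Pi)$.

**Step 1: $F(\ell\mid\Pi)\ge h$.** In this step, quantities involving $A[t]$ are conditional on $u$ and computed at fixed $\zeta$, and $\mathbb E$ averages over $\zeta$. Let $A_s$ be the branch through $s\in S^\pm$. For $\delta>0$, define
$$a_s=\frac1\delta\,\mathbb E\int_{\mathbb R}I\big(\ell_o;A_s[t+\delta]\mid\Gamma[t]\big)\,dt .$$
The integrand vanishes for $t>0$. It is at most $H(\ell_o\mid\Gamma[t])-H(\ell_o\mid\Gamma[t+\delta])$. So for every $\zeta$, the integral divided by $\delta$ is at most $H(\ell_o)$. Shifting a bounded number of increments by at most $\delta$ changes their law by $O(\delta)$ in total variation. It therefore changes $a_s$ by $O(\delta)$.

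Put $A=\Gamma\setminus\{o\}$. Expand $H(\ell_o\mid A[t])-H(\ell_o\mid A[t+\delta])$ by advancing the branches one at a time. For $t\le0$, each term is the integrand of some $a_s$, with the earlier branches lowered by $\delta$. Integrating over $t\le0$ gives
$$\sum_{s\in S^\pm}a_s=H(\ell_o\mid\Pi)-\frac1\delta\int_0^\delta\mathbb EH(\ell_o\mid A[t])\,dt+O(\delta)=H(\ell_o\mid\Pi)-h+O(\delta).\tag{9}$$
The last equality again follows by shifting the increments at the root.

Now fix $s\in S$. Put $A'=\Gamma\setminus A_s$ and $i(t,t')=I(\ell_o;\ell_s\mid A_s[t],A'[t'])$. The chain rule gives
$$\begin{aligned}i(t,t)-i(t+\delta,t)&\le I\big(\ell_o;A_s[t+\delta]\mid A_s[t],A'[t]\big),\\ i(t+\delta,t)-i(t+\delta,t+\delta)&\le I\big(\ell_s;A'[t+\delta]\mid A_s[t+\delta],A'[t]\big).\end{aligned}$$
Add these inequalities, integrate over $t$, divide by $\delta$ and average. The left side becomes $I(\ell_o;\ell_s\mid\Pi)$. The first term on the right becomes $a_s$. After moving the root to $s$ and shifting the increment on $\{o,s\}$, the second becomes $a_{s^{-1}}+O(\delta)$.

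Sum over $s\in S$, use (9), and let $\delta\downarrow0$. This proves $F(\ell\mid\Pi)\ge h$.

**Step 2: encode $\Pi$ with a finite alphabet.** Let $(\omega_g)$ be new independent uniform variables on $[0,1]$. Use $\omega_g$ and inverse distribution functions to fill a table $\chi_g$ containing:

- one sample from $\mathbb P(\ell_g\in\cdot\mid\Pi)$;
- for every $s\in S^\pm$ and label $\alpha$, one sample from $\mathbb P(\ell_g\in\cdot\mid\Pi,\ell_{gs}=\alpha)$.

Use a fixed symbol when the conditioning event is null. Then $\chi$ is a finitely valued process, measurable with respect to $(\Pi,\omega)$. The first entry of $\chi_g$ determines $u_g$.

Construct $\ell'$ from the tables. Take the first entry at $o$. Moving outward, take at each vertex the entry indexed by the direction and label of its parent. By the Markov property, $\ell'$ and $\ell$ have the same law given $\Pi$.

If $Y=Y(\ell,\zeta)$ is $\Pi$-measurable, then $(Y,\zeta,\ell')$ and $(Y,\zeta,\ell)$ have the same law. Therefore $Y=Y(\ell',\zeta)$ almost surely. Writing $\xi=(\zeta,\omega)$, we conclude that $(\chi,\xi)$ and $(\Pi,\omega)$ generate the same $\sigma$-algebra.

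Applying the chain rule in both orders gives
$$F(\ell)=f(\ell,\chi\mid\xi)=f(\chi\mid\xi)+F(\ell\mid\Pi).$$
By Step 1, $f(\chi\mid\xi)\le F(\ell)-h$.

**Step 3: count the tables.** Fix $\varepsilon>0$. Choose $R$ with $F(\chi^R\mid\xi)\le F(\ell)-h+\varepsilon$. Let $\xi'$ be a dyadic quantization of $\xi$, so that it is i.i.d. uniform on a finite set $\Xi$. If the quantization is fine enough, martingale convergence gives
$$f(\chi,\xi')\le\ln|\Xi|+F(\chi^R\mid\xi')\le\ln|\Xi|+F(\ell)-h+2\varepsilon .$$
By Lemma 1(a), the law of $(\chi,\xi')$ has an open neighborhood $O'$ such that, for large $n$,
$$\mathbb E_\sigma\#\{(\chi,\xi'):P_{\sigma,(\chi,\xi')}\in O'\}\le|\Xi|^ne^{n(F(\ell)-h+3\varepsilon)} .\tag{10}$$

Approximate $\chi_o$ in probability by a function of $(\ell,\xi)$ on a finite ball, whose first entry still determines $u_o$ exactly. Make the approximation close enough that the resulting joint law with $\xi'$ lies in $O'$.

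Suppose $\sigma$ is locally tree-like and $P_{\sigma,\ell}$ is sufficiently close to $Q$. Apply this local rule on $[n]$ with i.i.d. $\xi$. Outputs at distant vertices are independent, so the empirical law lies in $O'$ with probability at least $1/2$ for large $n$.

Thus, for at least $|\Xi|^n/2$ choices of $\xi'$, some pair $(\chi,\xi')$ counted in (10) has observed part $u(\ell)$. Different values of $u(\ell)$ give different pairs. Divide (10) by $|\Xi|^n/2$ and let $\varepsilon\downarrow0$ to obtain (b). ∎
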